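# Inferring Curves from Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aslam and Rivest showed that the colors seen in a walk of a linear chain determine a unique smallest chain. We ask what happens when the chain is a continuous curve and the walk is any continuous motion that covers it. Their rewrite rules may then have no first step. We prove that every nonconstant curve in a metric space nevertheless has an irreducible normal form, unique up to reparametrization. The curves at weak Fréchet distance zero from the given curve are exactly the walks on its normal form. No regularity is assumed. The result holds for general walks, for end-to-end walks, and for closed walks of winding number one on closed curves.

We also determine the cost of noise for polygonal curves. In fixed dimension, all curves within weak Fréchet distance $\varepsilon$ of a polygonal curve with $n$ edges are within $O(n\varepsilon)$ of walks on a single curve. The factor $n$ is optimal, already for two open polygonal curves in the plane.

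## 1 Introduction

Consider a pen that slides back and forth along a curve $g:[0,1]\to X$ and eventually covers all of it. If $h(t)$ is its parameter at time $t$, an observer sees $f=g\circ h$. We call $f$ a *walk* on $g$, and $g$ a *track* of $f$. A curve can have many tracks. For example, it is its own track, and a track that doubles back exactly along itself can be folded into a shorter one.

We ask: does every curve have a smallest track, one on which all its other tracks are walks? If so, does this remain approximately true when the observation is noisy?

We answer the first question positively for every nonconstant continuous curve in every metric space (Theorem 3). The same theorem says when the weak Fréchet distance of Alt and Godau [1] vanishes: two nonconstant curves are at distance zero exactly when they have the same smallest track. For polygonal curves with $n$ edges in $\mathbb R^d$, we show that noise is amplified by a factor of at most $C_d\,n$, where $C_d$ is exponential in $d$ (Theorem 4). Two open planar curves show that a factor linear in $n$ is necessary (Theorem 5). In particular, the exact theorem does not follow from any uniform estimate.

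For finite strings the first question was settled by Aslam and Rivest [2], using the confluence of the rule $xx^Rx\to x$ and two rules for the ends. Raghavan [11] and Narisada et al. [9] gave faster algorithms. Pratt-Hartmann [10] proved uniqueness for vertex-colored chains, and we use his theorem as a black box. The cycle inference in [2, 11] concerns open walks. For closed walks we need a uniqueness theorem for cyclic words, which we prove here.

The closest continuous results known to us concern *tree-like* reduction, in which backtracking is erased altogether. Hambly and Lyons [5] proved that a path of bounded variation has a unique tree-reduced form, and Boedihardjo et al. [3] extended this to rough paths. Brazas, Conner, Fabel and Kent [4] showed that uniqueness fails for continuous paths in the plane. Folding onto a track differs in that it never discards a point of the curve, and it turns out to need no regularity. We know of no earlier uniqueness or stability theorem for it beyond finite strings.

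Section 2 explains the method, and Section 3 collects definitions and known results. Section 4 treats exact walks, and Section 5 treats noisy ones. Section 6 proves the result on cyclic words.

## 2 Intuition

The string argument starts from a shortest segment between two turns of the walk, and a continuous walk need not have one. Let $f:[0,1]\to\mathbb R$ be a Brownian path. It is a walk on the segment from $\min f$ to $\max f$. But almost surely its local maxima are dense and have distinct heights, so no piece of $f$ is followed by its own reversal. No rewrite rule applies to $f$, although $f$ is far from irreducible.

Rounding to a grid does not help directly, since a curve may cross a cell boundary infinitely often. Instead we place finitely many *sensors* and write down the order in which they are visited, ignoring immediate repetitions. (A similar device appears in work on path signatures [7].) This gives a finite word, and a walk on a curve gives an exact walk on that curve's word. We reduce the word, join up the sensors that remain, and let the sensors become dense.

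With noise, one curve may touch a sensor that another just misses. We therefore choose sensors that the given curve never nearly misses. For a polygonal curve with $n$ edges, this can be done with spheres of radius $O(n\varepsilon)$.

## 3 Preliminaries

We work in three settings at once.

- *General:* curves are continuous maps on $D=[0,1]$, and a *motion* is a continuous surjection $D\to D$.
- *End-to-end:* as above, but motions fix $0$ and $1$.
- *Cyclic:* curves are continuous maps of period $1$ on $D=\mathbb R$, and a motion is a continuous $h:D\to D$ with $h(t+1)=h(t)+1$.

In the cyclic setting, all choices are made periodically and "finitely many" means finitely many per period. We write $gh$ for $g\circ h$. A *walk* on $g$ is a curve $gh$ with $h$ a motion. With $\rho$ the uniform distance, the *weak Fréchet distance* is
$$d_w(f,g)=\inf_{\alpha,\beta\ \text{motions}}\rho(f\alpha,g\beta).$$

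**Definition 1** *A curve is* light *if it is constant on no nondegenerate interval. A nonconstant curve $z$ is* irreducible *if $z=gh$, with $g$ a curve and $h$ a motion, implies that $h$ is a homeomorphism.*

We use two standard facts. Every nonconstant curve equals $z\mu$ with $z$ light and $\mu$ a nondecreasing motion. Also, for every motion $h$ and compact interval $J\subseteq D$, there is an interval $K$ with $h(K)=J$ whose ends are sent to the ends of $J$.

There are corresponding notions for words. A *stroll* is an integer-valued function $p$ on an interval of integers with $|p(i+1)-p(i)|\le1$. It *reads* the word $u\circ p$ on $u$. We call $w=u\circ p$ a *walk* on $u$ if $p$ visits every position of $u$. In the end-to-end setting, $p$ must also start at the first position and finish at the last. In the cyclic setting, a word of length $k$ is a sequence on $\mathbb Z$ with period $k$. For $w$ of length $m$ and $u$ of length $k$, we then require $p(i+m)=p(i)+k$. In each setting, a walk on a walk is a walk.

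A *zigzag* of size $r\ge1$ is a word $x_0\cdots x_{3r}$ with $x_{r-i}=x_{r+i}$ and $x_{2r-i}=x_{2r+i}$ for $0\le i\le r$. A word is *reduced* if it contains no zigzag and no two equal adjacent letters. A finite word is *primitive* if it is not a general walk on any shorter word.

**Theorem 1** (Pratt-Hartmann [10, Theorem 1 and Lemma 6]) *Every finite word is a general walk on a primitive word, which is unique up to reversal. A finite word is primitive if and only if it is reduced and neither begins nor ends with a palindrome of odd length at least $3$.*

**Theorem 2** (Mountain climbing; Homma [6]) *If $h_1,h_2$ are light, piecewise linear, end-to-end motions, then $h_1\alpha=h_2\beta$ for some end-to-end motions $\alpha,\beta$.*

**Lemma 1** *In each setting, for every word $u$ there is a word $\hat u$ with the following property: if some word is a walk on both $u$ and $v$, then $v$ is a walk on $\hat u$.*

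**Proof:** In the general setting, let $\hat u$ be the primitive word that Theorem 1 gives for $u$. Both it and the primitive word for $v$ generate the common walk, so they agree up to reversal.

In the end-to-end setting, take new letters $L$ and $R$, and let $y$ be the primitive word for $LuR$. The letter $L$ is read only once, at the start, so it occupies a single position of $y$, and that position is an end. The same holds for $R$. We may thus write $y=L\hat uR$. If $w$ is an end-to-end walk on $u$ and $v$, then $LwR$ is a walk on $LuR$ and $LvR$. Hence $LvR$ is a walk on $y$, and $v$ is an end-to-end walk on $\hat u$.

The cyclic case is proved in Section 6. ∎

**Lemma 2** *If $f$ and $g$ are walks on the same curve, then $d_w(f,g)=0$.*

**Proof:** Let $f=zh_1$ and $g=zh_2$. In the general setting, we may make $h_1,h_2$ end-to-end by precomposing them with motions. Since $z$ is uniformly continuous, it suffices to solve $h_1\alpha=h_2\beta$ for light, piecewise linear approximations of $h_1,h_2$. On $[0,1]$ this is Theorem 2.

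In the cyclic setting, let $s_0,t_0$ be the last zeros of $h_1,h_2$. Let $s_1,t_1$ be the first times at which they reach a large integer $N$. Theorem 2, applied to the ranges $[0,N]$ and $[1,N]$, gives paths in $\{(s,t):h_1(s)=h_2(t)\}$ from $(s_0,t_0)$ and from $(s_0+1,t_0+1)$ to $(s_1,t_1)$. Follow the first path, then the reverse of the second, and repeat periodically. ∎

## 4 Inference from Exact Walks

Every metric space embeds isometrically in a normed space, so we assume that our curves lie in one. For a set $A$, let $A^\varepsilon$ be the set of points at distance at most $\varepsilon$ from $A$.

### 4.1 From Curves to Words

Let $(B_c)$ be a finite family of closed sets, indexed by *colors*. Suppose that the sets $g^{-1}(B_c)$ are pairwise disjoint and at least two of them are nonempty. They are then at positive distance from one another. Their union therefore splits into finitely many compact sets $V_1<V_2<\cdots$, each of a single color, with consecutive sets having different colors. These are the *visits* of $g$, and their sequence of colors is the *record* of $g$.

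**Lemma 3** *Let $u$ and $w$ be records with visits $U_i$ and $W_j$, and let $T=\bigcup_j W_j$. Suppose that a motion $\alpha$ maps $T$ into $\bigcup_i U_i$ preserving colors, and that each $U_i$ contains a point $s_i$ with $\alpha^{-1}(s_i)\subseteq T$. Then $w$ is a walk on $u$.*

**Proof:** For $t\in T$, define $p(t)$ by $\alpha(t)\in U_{p(t)}$. Let $t<t'$ lie in $T$. By the intermediate value theorem applied to the $s_i$, every index strictly between $p(t)$ and $p(t')$ is attained on $T\cap(t,t')$.

Thus $p(W_j)$ is an interval of indices of one color, and so is a single index $p_j$. No point of $T$ lies between $W_j$ and $W_{j+1}$, so $|p_{j+1}-p_j|\le1$. Every index is attained, because $\alpha$ attains every $s_i$.

In the end-to-end setting, $p_1>1$ would force $\alpha$ to pass $s_1$ before $W_1$, which is impossible. The last visit is symmetric. In the cyclic setting, $p(t+1)=p(t)+|u|$. ∎

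**Definition 2** *Let $0<\varepsilon\le\delta$. A finite family $(A_c)$ of nonempty closed sets is an* $(\varepsilon,\delta)$-sensor system *for $f$ if:*

1. *the record of $f$ with respect to $(A_c^{2\varepsilon})$ is defined;*
2. *each visit in this record, of color $c$ say, contains a time at which $f$ lies in $A_c$;*
3. *each $A_c$ has diameter at most $\delta$, and $\operatorname{diam}f(J)\le\delta$ for every interval $J$ on which $f$ avoids $\bigcup_c A_c$.*

**Lemma 4** *If $f$ has an $(\varepsilon,\delta)$-sensor system, then there is a curve $z$ such that every curve $g$ with $d_w(f,g)<\varepsilon$ satisfies $\rho(g,zh)\le12\delta$ for some motion $h$.*

**Proof:** Let $u$ be the record in condition 1. Pick points $a_c\in A_c$, and let $z$ be the polygonal curve through these points in the order given by $\hat u$. Until the end of the proof, we parametrize $z$ so that its $i$th vertex has parameter $i$.

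Given $g$, choose motions with $\rho(f\alpha,g\beta)\le\varepsilon$. For each $t$ and $c$,
$$f\alpha(t)\in A_c\ \Rightarrow\ g\beta(t)\in A_c^\varepsilon\ \Rightarrow\ f\alpha(t)\in A_c^{2\varepsilon}.$$
Hence the records $w$ of $g\beta$ and $v$ of $g$ with respect to $(A_c^\varepsilon)$ are defined. Apply Lemma 3 to $\alpha$, with the $s_i$ supplied by condition 2, and to $\beta$, with arbitrary $s_i$. We find that $w$ is a walk on both $u$ and $v$. By Lemma 1, $v$ is a walk $\hat u\circ q$.

Pick a time $t_j$ in the $j$th visit $V_j$ of $g$. Set $h(t_j)=q(j)$ and interpolate linearly, keeping $h$ constant before the first $t_j$ and after the last. After rescaling its range, $h$ is a motion.

To bound the error, suppose that $g$ avoids $\bigcup_c A_c^\varepsilon$ on a compact interval $J$. Choose an interval $K$ with $\beta(K)=J$. Then $f$ avoids $\bigcup_c A_c$ on $\alpha(K)$, so $\operatorname{diam}g(J)\le\delta+2\varepsilon\le3\delta$. By continuity, the same bound holds on the closure of each gap in the set of visit times. Also, $g$ is within $2\delta$ of $a_{v_j}$ on $V_j$.

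It follows that $|a_{v_j}-a_{v_{j+1}}|\le7\delta$. It also follows that, for $t\in[t_j,t_{j+1}]$, the point $g(t)$ is within $5\delta$ of $a_{v_j}$ or $a_{v_{j+1}}$. Since $zh(t)$ lies on the segment between these two points, the error is at most $12\delta$. Before the first $t_j$ and after the last, it is at most $5\delta$. ∎

**Lemma 5** *For every nonconstant curve $f$ and every $\delta>0$, there is an $\varepsilon\in(0,\delta]$ for which $f$ has an $(\varepsilon,\delta)$-sensor system.*

**Proof:** Use the distinct points among the $f(i/N)$ as singleton sensors. For large $N$ there are at least two of them, and condition 3 holds. Enclose the visits $V_j$ of $f$ to these points in pairwise disjoint, relatively open intervals $O_j$.

Outside the $O_j$ of color $c$, compactness keeps $f$ at positive distance from $A_c$. For small $\varepsilon$, the set $f^{-1}(A_c^{2\varepsilon})$ therefore lies in those $O_j$. Its intersections with them are the new visits, and each contains its $V_j$. This gives conditions 1 and 2. ∎

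### 4.2 From Words to Curves

**Lemma 6** *Let $z$ be light.*

*(a) If $H_k$ are motions and $zH_k\to g$ uniformly, then $g$ is a walk on $z$.*

*(b) If $h$ is a motion and $zh=z$, then $h$ is a homeomorphism.*

**Proof:** (a) Fix $\eta\in(0,1)$. By lightness and compactness, there is a $\kappa>0$ with $\operatorname{diam}z(J)\ge\kappa$ for all intervals $J$ of length $\eta$. The curves $zH_k$ are equicontinuous, so $\operatorname{diam}zH_k(K)<\kappa$ for all $k$ and all sufficiently short intervals $K$. The interval $H_k(K)$ then has length less than $\eta$. Thus the $H_k$ are equicontinuous.

In the cyclic setting, add integers so that $H_k(0)\in[0,1)$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a motion $H$, and $g=zH$.

(b) Apply this argument to the iterates $H_k=h^k$, obtaining a subsequence $k_1<k_2<\cdots$. Put $m_i=k_{i+1}-k_i$. There are integers $c_i$ such that $h^{m_i}h^{k_i}-h^{k_i}-c_i\to0$ uniformly. Since $h^{k_i}$ is onto, $h^{m_i}-\mathrm{id}-c_i\to0$ uniformly. If $h(s)=h(t)$, then $h^{m_i}(s)=h^{m_i}(t)$ for all $i$, and so $s=t$. ∎

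**Lemma 7** *Suppose that $\rho(f,z_k\varphi_k)\le\delta_k\to0$, where the $\varphi_k$ are motions. Then there are homeomorphic motions $\theta_k$ such that a subsequence of $z_k\theta_k$ converges uniformly to a curve with the same image as $f$.*

**Proof:** In the general setting, reverse $z_k$ if necessary so that $\varphi_k$ takes the value $0$ at some time $a$ and the value $1$ later. Take $a=0$ in the end-to-end setting and $a=-\infty$ in the cyclic one. Let $M_k(s)$ be the maximum of $\varphi_k$ between times $a$ and $s$, with $M_k(s)=0$ for $s<a$. This is a nondecreasing motion.

If $s<s'$ and $M_k(s)<M_k(s')$, then $\varphi_k$ takes both of these values on $[s,s']$. Hence, for all $s<s'$,
$$|z_kM_k(s)-z_kM_k(s')|\le\operatorname{diam}f([s,s'])+2\delta_k.$$
The image of $z_kM_k$ is within Hausdorff distance $\delta_k$ of the compact set $f(D)$. By the Arzelà–Ascoli theorem, a subsequence of $z_kM_k$ converges uniformly to a curve with image $f(D)$. Finally, take $\theta_k=(1-\eta_k)M_k+\eta_k\,\mathrm{id}$, with $\eta_k>0$ small enough that $\rho(z_k\theta_k,z_kM_k)\to0$. ∎

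**Theorem 3** *In each of the three settings, let $f$ be a nonconstant curve in a metric space $X$. There is an irreducible curve $\hat f$ in $X$ such that, for every curve $g$ in $X$,*
$$d_w(f,g)=0\iff g\text{ is a walk on }\hat f.$$
*Every irreducible curve at distance zero from $f$ equals $\hat fh$ for a homeomorphic motion $h$.*

**Proof:** By Lemmas 4 and 5 there are curves $z_k$ with the following property: whenever $d_w(f,g)=0$, there are motions $h_k$ with $\rho(g,z_kh_k)\le1/k$. The $z_k$ do not depend on $g$.

Taking $g=f$ and applying Lemma 7, we may assume that $z_k\theta_k\to y$, where $y$ has the same image as $f$. Write $y=\hat f\mu$, with $\hat f$ light and $\mu$ a nondecreasing motion.

Suppose that $d_w(f,g)=0$, and put $H_k=\mu\theta_k^{-1}h_k$. Then
$$\rho(g,\hat fH_k)\le 1/k+\rho(z_k\theta_k,y)\to0,$$
so $g$ is a walk on $\hat f$ by Lemma 6(a). In particular, $f$ is a walk on $\hat f$. The converse implication now follows from Lemma 2.

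Suppose that $\hat f=gh$. Then $f$ is a walk on $g$, so $d_w(f,g)=0$ and $g=\hat fh'$ for some motion $h'$. Thus $\hat f=\hat fh'h$. By Lemma 6(b), $h'h$ is injective, and hence so is $h$. Therefore $\hat f$ is irreducible.

Finally, an irreducible curve at distance zero from $f$ has the form $\hat fh$, and Definition 1 makes $h$ a homeomorphism. ∎

Every track of $f$ is at distance zero from $f$, and so is a walk on $\hat f$. A walk on a curve is at least as long as that curve. Thus $\hat f$ is also a shortest track of $f$.

## 5 Inference from Noisy Walks

Suppose that an observed curve is at distance less than $\varepsilon/2$ from a walk on $f$ and from a walk on $g$. Then $d_w(f,g)<\varepsilon$. We now determine how nearly $f$ and $g$ must share a track when $f$ is polygonal.

### 5.1 A Linear Upper Bound

**Theorem 4** *In each of the three settings, let $f$ be a polygonal curve with $n$ edges in $\mathbb R^d$, under any norm, and let $\varepsilon>0$. There is a curve $z$ such that every curve $g$ with $d_w(f,g)<\varepsilon$ is within uniform distance $6000\cdot13^d\,n\varepsilon$ of a walk on $z$.*

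**Proof:** Put $R=120\cdot13^d\,n\varepsilon$. If $\operatorname{diam}f(D)\le4R$, a constant curve $z$ suffices. Otherwise we construct an $(\varepsilon,4R)$-sensor system, and Lemma 4 gives error at most $48R$.

Let $x_1,x_2,\dots$ be a maximal set of points of $f(D)$ at mutual distance at least $R$, and put $\varphi_j(t)=|f(t)-x_j|$. The sensor $A_j$ will be the sphere about $x_j$ of some radius $r_j\in[R,2R]$. Thus
$$T_j=f^{-1}(A_j^{2\varepsilon})=\{t:|\varphi_j(t)-r_j|\le2\varepsilon\}.$$
We choose the radii in order, subject to three requirements.

*(i) The radius $r_j$ differs by more than $2\varepsilon$ from the value of $\varphi_j$ at each vertex and from its minimum on each edge.*

This excludes radii of total measure at most $12n\varepsilon$. Distance from $x_j$ is convex along an edge, so each edge splits into two pieces on which $\varphi_j$ is monotone. Under (i), therefore, $T_j$ is a union of at most $2n$ closed intervals, each containing a time at which $\varphi_j=r_j$.

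*(ii) The length of $f$ on $T_j$ is at most $48n\varepsilon$.*

Only points within $3R$ of $x_j$ can contribute, and $f$ has length at most $6Rn$ in that ball. Each point contributes for radii of measure at most $4\varepsilon$. The integral of this length over $r_j\in[R,2R]$ is thus at most $24n\varepsilon R$. Hence (ii) excludes measure at most $R/2$.

*(iii) The set $T_j$ is disjoint from $T_i$ for all $i<j$.*

Only indices with $|x_i-x_j|\le6R$ matter, and comparing volumes shows that there are at most $13^d$ of them. For each, (i) and (ii) show that $\varphi_j(T_i)$ is a union of at most $2n$ intervals of total length at most $48n\varepsilon$. Its $2\varepsilon$-neighborhood, which $r_j$ must avoid, has measure at most $56n\varepsilon$.

Since $R/2+12n\varepsilon+56\cdot13^dn\varepsilon<R$, a suitable radius exists.

As $\operatorname{diam}f(D)>4R$, there are at least two centers, and $f$ meets every sphere. With (iii) this gives condition 1 of Definition 2. Requirement (i) gives condition 2. Every point of $f$ lies strictly inside some sphere, so a piece of $f$ that avoids all the spheres stays inside one of them. This gives condition 3 with $\delta=4R$. ∎

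### 5.2 A Matching Lower Bound

**Theorem 5** *In the general and end-to-end settings, for every odd $n\ge7$ there are polygonal curves $f,g$ in the Euclidean plane, each with $n$ edges, such that $d_w(f,g)\le2$ and*
$$\max\{\rho(f,zh_f),\ \rho(g,zh_g)\}\ge(n-5)/4$$
*for every curve $z$ and all motions $h_f,h_g$.*

**Proof:** Put $k=n-1$ and $H=2k$. Define $P_i=(i,\,iH)$ for $0\le i\le k$, and $Q_i=(i,\,(k+i)H)$ for $1\le i\le k+1$. Consider the rising sawtooth
$$y=P_0Q_1P_1Q_2P_2\cdots Q_kP_kQ_{k+1}.$$
Horizontal projection maps the piece $P_{i-1}Q_iP_iQ_{i+1}$ onto the segment $P_{i-1}Q_{i+1}$. It fixes the two ends and moves each point by at most $1$. Straightening these pieces for all odd $i$, or for all even $i$, gives
$$f=P_0Q_2P_2Q_4P_4\cdots Q_kP_kQ_{k+1},\qquad g=P_0Q_1P_1Q_3P_3\cdots Q_{k-1}P_{k-1}Q_{k+1}.$$
Each has $n$ edges and has an end-to-end walk within distance $1$ of $y$. Hence $d_w(f,g)\le2$.

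Suppose that both errors are at most $\delta$, where $\delta<(k-4)/4$. Let $s,s'$ be the times at which the first and last edges of $f$ reach height $(k+\tfrac12)H$. The abscissas of $f(s)$ and $f(s')$ differ by at least $k-2$. Let $J$ be the interval with ends $h_f(s)$ and $h_f(s')$.

Let $e$ be either $f$ or $g$. Choose an interval $K$ with $h_e(K)=J$ whose ends go to the ends of $J$. At the ends of $K$, the curve $e$ is within $2\delta$ of $f(s)$ and $f(s')$. These two points of $e$ have heights strictly between $kH$ and $(k+1)H$, and their abscissas differ by at least $k-2-4\delta>2$.

A piece of $e$ with no $Q$-vertex has horizontal extent at most $2$, so $e|_K$ contains a $Q$-vertex. It does not contain the final vertex $Q_{k+1}$, which is higher than both its ends. The maximum height of $e|_K$ is therefore $(k+i)H$ for some $1\le i\le k$, where $i$ is even if $e=f$ and odd if $e=g$.

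Both maxima are within $\delta$ of the maximum height of $z|_J$. Hence $H\le2\delta$, a contradiction. ∎

## 6 Confluence on Cycles

It remains to prove the cyclic case of Lemma 1. A zigzag in a cyclic word can overlap its own translate, so it cannot simply be contracted in every period. We first show that a zigzag can be bypassed without moving its ends.

### 6.1 Bypassing a Zigzag

**Lemma 8** *Let $Z$ be a reduced word, finite or infinite. If a zigzag $x_0\cdots x_{3r}$ is read on $Z$ by a stroll from $a$ to $b$, then $x=x_0\cdots x_r$ is also read by a stroll from $a$ to $b$.*

**Proof:** We may assume that $Z$ is finite. With new letters $L$ and $R$, the word $Z'=LZR$ is primitive by Theorem 1. Extend the given stroll to a walk on $Z'$ as follows. First visit all of $Z'$, then run straight from a chosen end to $a$. Next follow the given stroll, and finally run straight from $b$ to a chosen end.

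Let $W$ be the word read, and let $W'$ be $W$ with the zigzag replaced by $x$. Then $W$ is a walk on both $Z'$ and $W'$, so $W'$ is a walk on $Z'$ by Theorem 1. In this walk, $x$ is read on $Z$ from some position $a'$ to some position $b'$.

The letters $L$ and $R$ can be read only at the ends of $Z'$. Counting steps from them, we get $a'\le a$ if the straight run to $a$ came from the left end, and $a'\ge a$ if it came from the right. Likewise, we may prescribe either $b'\le b$ or $b'\ge b$.

The first third of the original stroll reads $x$ from $a$ to some $c$. The last third reads $x$ from some $c'$ to $b$. Choose the two ends so that $a$ lies between $a'$ and $c'$, and $b$ lies between $b'$ and $c$. The pointwise median of our three strolls is again a stroll. It reads $x$, and it goes from $a$ to $b$. ∎

Say that a cyclic word of length $m$ is read on $Z$ *with shift $k$* if it is read by a stroll $\alpha$ with $\alpha(i+m)=\alpha(i)+k$. Here either $k=0$, or $Z$ is two-way infinite with period $k$. The next proof adapts the shortest-segment argument of [2].

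**Lemma 9** *Let $Z$ be reduced. If some walk on a cyclic word $v$ is read on $Z$ with shift $k$, then so is $v$.*

**Proof:** Among the pairs of strolls with
$$Z\circ\alpha=v\circ\beta,\qquad\alpha(i+m)=\alpha(i)+k,\qquad\beta(i+m)=\beta(i)+|v|,$$
choose one with $m$ least. If $\beta$ pauses at some step, then so does $\alpha$, because $Z$ is reduced. We could then delete that step from each period. So $\beta$ never pauses.

Suppose that $\beta$ has a downward step. Let $r$ be the least length of a maximal monotone run of $\beta$. Each period has at least $r$ downward steps and more upward ones, so $m>2r$. Shift time so that a shortest run occupies $[r,2r]$. The word read during $[0,3r]$ is then a zigzag, and $\beta(3r)=\beta(r)$.

By Lemma 8, we can go from $(\alpha(0),\beta(0))$ to $(\alpha(3r),\beta(3r))$ in $r$ steps, reading the same letters on $Z$ and $v$. Continue along the old pair of strolls from time $3r$ to time $m$, going backwards if $3r>m$. This takes $r+|m-3r|<m$ steps in total. Repeating it periodically contradicts the choice of $m$.

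Thus every step of $\beta$ is upward, and the lemma follows. ∎

### 6.2 The Cyclic Case of Lemma 1

Consider the equivalence relation on cyclic words generated by "is a walk on". Let $z$ be a shortest word in the class of $u$, and put $k=|z|$. We show that every word in the class is a walk on $z$, so that we may take $\hat u=z$.

By transitivity, it suffices to prove that if $w$ is a walk on both $z$ and $v$, then $v$ is a walk on $z$. This is trivial if $z$ uses only one letter, so assume that it uses at least two. By minimality, $z$ has no two equal adjacent letters. If $z$ is reduced, Lemma 9 finishes the proof. Suppose then that $z$ has a zigzag at positions $0,\dots,3r$.

**Claim 1** *$2r\ge k$.*

**Proof:** Suppose not. Let $p$ be a stroll that descends during $[r,2r]$, ascends during $[2r,r+k]$, and satisfies $p(i+k)=p(i)+k-2r$. By the symmetries of the zigzag, each descent carries the same letter at each height as the ascents before and after it. The ascents through a given height are consecutive, and two consecutive ascents share only the heights of the descent between them. So $z_i$ depends only on $p(i)$. This makes $z$ a walk on a cyclic word of length $k-2r$, contradicting minimality. ∎

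By Claim 1 and periodicity, $z_{r+i}=z_{r-i}$ for all $i$. Since adjacent letters differ, $k$ is even. For a finite word $y=y_0\cdots y_s$ with $s\ge1$, let $y^\circ$ be the cyclic word $y_0\cdots y_sy_{s-1}\cdots y_1$ of length $2s$. Up to a shift, $z=y^\circ$ for $y=z_r\cdots z_{r+k/2}$.

We use one observation. If a periodic stroll $p$ on a word $y'=y'_0\cdots y'_s$, with $s\ge1$, visits every position, then the word it reads is a walk on $(y')^\circ$. Indeed, start a period at a visit to $0$, keep $p$ until a visit to $s$, and replace $p$ by $2s-p$ for the rest of the period.

It follows that $y$ is primitive, since otherwise $z$ would be a walk on a shorter cyclic word. In particular, $y$ is reduced.

Now let $w$ be a walk on $z$ and on $v$. Then $w$ is read on $y$ with shift $0$, and by Lemma 9 so is $v$. The positions visited in reading $v$ form a factor $y'$ of $y$ with at least two letters, and $v$ is a walk on $(y')^\circ$. Thus $(y')^\circ$ lies in the class of $u$, and minimality forces $y'=y$. Hence $v$ is a walk on $z$. ∎

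## 7 Conclusion

The normal form of Aslam and Rivest extends from strings to all nonconstant continuous curves in metric spaces, although their rewrite rules do not. It classifies these curves up to weak Fréchet distance zero. For open polygonal curves with $n$ edges, in any fixed dimension at least two, the worst-case amplification of noise is $\Theta(n)$. We do not know whether the constant in Theorem 4 can be made independent of the dimension, or what the best bound is in terms of arc length rather than the number of edges.
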